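# Submodular Maximization on Machines Smaller than the Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Horizontally scalable algorithms for submodular maximization let the machine capacity $\mu$ stay fixed as the data set grows. They still require a solution of $k$ items to fit on one machine. We study what can be achieved when it does not, so that the objective can only be evaluated on $\mu<k$ items at a time. For coverage functions, which include exemplar-based clustering and influence maximization, we give a polynomial-time $(1-1/e-\varepsilon)$-approximation with polylogarithmically many rounds and capacity $O(k/\log n+\sqrt k)$. More generally, suppose that the objective has diminishing returns of order $m$ and may be evaluated $Q$ times. We show that the best approximation factor is $\min\{1,\frac{\mu}{k}\min(m,\mu,\log Q)\}$, up to a factor $O(\log k)$. The lower bound holds for adaptive randomized algorithms that receive exact values.

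## 1. Introduction

Selecting $k$ representative items out of $n$ is a basic task in machine learning, and it is commonly posed as submodular maximization. On large instances the work is spread over a cluster. Additional machines are easy to obtain, but the *capacity* $\mu$, the number of items one machine can hold, is hard to change.

Lucic et al. (2016) therefore asked what can be achieved with any number of machines of fixed capacity. Their framework removes the dependence of the capacity on $n$ and works for every $\mu>k$.

However, the dependence on $k$ remains. When the task is to keep a fraction of a training set, $k$ grows with the data, and the solution itself outgrows a machine (Böther et al., 2025). No machine can then evaluate a candidate solution or a marginal gain with respect to it. For arbitrary submodular functions, the approximation factor drops to $\Theta(\mu/k)$ (Downie et al., 2022). Many objectives in use have more structure, and it is natural to ask whether, for them, more machines can replace larger machines.

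**Our contribution.** We show that they can, and we determine the exchange rate. Our algorithm extrapolates marginal gains from small random subsets of the solution. With $2^{O(d)}\mathrm{poly}(n)$ evaluations, it makes machines of capacity $\mu$ as useful as machines of capacity $\Omega(d\mu)$. This requires that $d$ be smaller than $\mu$ and smaller than the order of diminishing returns of the objective. The result extends to hereditary constraints.

We then prove that the exponential cost and both restrictions on $d$ are necessary. The main difficulty is that one exact function value can carry unlimited information. We overcome it by hiding the high-precision digits behind a random coverage function.

## 2. Background and Related Work

Let $|V|=n$ and let $f:2^V\to\mathbb R_{\ge0}$ satisfy $f(\emptyset)=0$. Write $\Delta_Af(S)=f(S\cup A)-f(S)$ and $f(x\mid S)=\Delta_xf(S)$. Following Choquet (1954), we say that $f$ has *order $m$* if

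$$(-1)^{j-1}\Delta_{x_1}\cdots\Delta_{x_j}f(S)\ge0 \tag{1}$$

for all $1\le j\le m$, all $S$, and all distinct $x_1,\dots,x_j\notin S$. Order 2 means monotone and submodular, and we always assume $m\ge2$. Inequality (1) remains true with arbitrary sets in place of the $x_i$. This follows by telescoping each set into items and using $\Delta_x\Delta_x=-\Delta_x$.

A *coverage function* has the form $f(S)=\sum_{T\neq\emptyset}w_T\mathbb 1[S\cap T\ne\emptyset]$ with $w_T\ge0$. For such a function, the left side of (1) equals

$$\sum\{w_T:\ x_1,\dots,x_j\in T,\ T\cap S=\emptyset\}. \tag{2}$$

Hence coverage functions have every order, and we write $m=\infty$. Examples are the exemplar-based clustering objective $\sum_u\max_{x\in S}s(u,x)$ with $s\ge0$, the influence of a seed set under independent cascades (Kempe et al., 2003), and sums of square roots of non-negative modular functions. Improving on the factor $1-1/e$ for them is NP-hard (Feige, 1998).

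The standard distributed algorithms evaluate $f$ on sets of size $k$ (Kumar et al., 2013; Mirzasoleiman et al., 2013; Barbosa et al., 2016; Lucic et al., 2016; Liu & Vondrák, 2019; Gopal et al., 2024). Böther et al. (2025) avoid this for objectives given by pairwise terms. Downie et al. (2022) prove the $\mu/k$ barrier for $m=2$ and give instance-dependent guarantees from pairwise values.

The closest result is approximate inclusion–exclusion (Linial & Nisan, 1990). The sizes of *all* intersections of at most $\mu$ out of $k$ sets determine the size of their union up to a constant factor if and only if $\mu=\Omega(\sqrt k)$. The third row of Table 1 is thus essentially due to them. Their theorem does not address finite orders or the number of values needed. Extrapolation by a logarithmic factor is known in the statistical problem of unseen species (Orlitsky et al., 2016; Wu & Yang, 2019). Our use of Chebyshev polynomials and moment matching follows these works.

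| OBJECTIVE | EVALUATIONS | CAPACITY SUFFICIENT FOR $1-1/e-\varepsilon$ | CAPACITY NECESSARY FOR ANY CONSTANT |
|---|---|---|---|
| Submodular (known) | unlimited | $k$ | $\Omega(k)$ |
| Order $m\le\sqrt k$ | unlimited | $O(k/m)$ | $\Omega(k/m)$ |
| Coverage | unlimited | $O(\sqrt k)$ | $\Omega(\sqrt k)$ |
| Coverage | $Q$ exact, $n^{C}\le Q\le2^{\sqrt k}$ | $O(k/\log Q)$ | $\Omega(k/(\log Q\log k))$ |
| Coverage | $\mathrm{poly}(n)$, with $\Theta(\log n)$ bits | $O(k/\log n)$ | $\Omega(k/\log n)$ |

*Table 1.* Capacity under a cardinality constraint, for fixed $\varepsilon$, a large constant $C$, and $k^2\le n\le\mathrm{poly}(k)$. The last four rows follow from Theorems 3.3 and 4.1.

## 3. An Extrapolation Framework

**Problem definition.** We are given a function $f$ of order $m$ and integers $\mu\le k\le n$. The function is a black box that a machine can evaluate on any set of at most $\mu$ items. Item identifiers and numbers may be exchanged and processed freely. A round is a batch of parallel evaluations. The goal is to name at most $k$ items whose value is close to the optimum $F=f(\mathrm{OPT})$, which we assume is positive. An oracle with *$b$ bits of precision* returns the values of a fixed function $\tilde f$ with $|\tilde f-f|\le2^{-b}f$. An exact oracle has $b=\infty$.

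**Framework.** Fix a multiple $d$ of 4 with $4\le d\le\min(m-2,\mu-1)$, and put

$$h=\Big\lfloor\frac{\mu-1}{d}\Big\rfloor\ge\frac{\mu}{2d},\qquad I=\frac{d^2}{16},\qquad\delta=\frac{256\,k}{d\mu}.$$

We keep the solution as a list $S$ of at most $k$ items, with repetitions allowed. Let $R_i$ be the set of values taken by $ih$ independent uniform draws from $\{1,\dots,k\}$. Let $S[R_i]$ be the set of items of $S$ at these positions, ignoring positions beyond the end of $S$. For an item $x$, define

$$H_i(x\mid S)=\mathbb E\big[f(x\mid S[R_i])\big].$$

A machine can sample $H_0,\dots,H_d$, because $dh+1\le\mu$. The quantity we want is the limit $H_\infty=f(x\mid S)$. The following lemma, proved in Appendix A, connects the two. We write $\nabla H_i=H_i-H_{i+1}$.

**Lemma 3.1.** *There are explicit numbers $c_0,\dots,c_d$ with $\sum_i|c_i|\le16^d$ such that the following holds. If a sequence $H$ converges to $H_\infty$ and $\nabla^jH\ge0$ for $1\le j\le d+1$, then*

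$$H_\infty\le\sum_{i=0}^dc_iH_i\le H_\infty+\frac8{I^2}\sum_{i=1}^Ii\,(H_i-H_\infty). \tag{3}$$

The *score* of $x$ is $\Lambda(x\mid S)=\sum_{i=0}^d c_iH_i(x\mid S)$. Its estimate $\tilde\Lambda$ replaces each $H_i$ by an average of fresh samples. Algorithm 1 uses scores in place of marginal gains. Its outer structure combines decreasing thresholds (Badanidiyuru & Vondrák, 2014) with adaptive sequencing (Balkanski et al., 2019).

---
**Algorithm 1** EXTRAPOLATED GREEDY

1. **Input:** $V$, $k$, capacity $\mu$, degree $d$, accuracy $0<\varepsilon<1/5$.
2. $S\leftarrow$ empty list; $v\leftarrow$ largest singleton value reported by the oracle
3. **for** $\tau=v,(1-\varepsilon)v,(1-\varepsilon)^2v,\dots$ as long as $\tau\ge\varepsilon v/k$ **do**
4. $\quad X\leftarrow V$
5. $\quad$ **while** $X\ne\emptyset$ and $|S|<k$ **do**
6. $\qquad$ Draw $k-|S|$ independent uniform items of $X$. Let $S^t$ be $S$ followed by the first $t$ of them.
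7. $\qquad$ **for** $0\le t\le k-|S|$ **in parallel do** $X^t\leftarrow\{x\in X:\tilde\Lambda(x\mid S^t)\ge\tau\}$
8. $\qquad t\leftarrow$ least index with $|X^t|<(1-\varepsilon)|X|$ or $|S^t|=k$
9. $\qquad S\leftarrow S^t$; $X\leftarrow X^t$
10. **return** $S$
---

**Proposition 3.2.** *Let $b\ge4d+\log_2(4k/\varepsilon)$. Algorithm 1 takes $O(\varepsilon^{-2}\log n\log(k/\varepsilon))$ rounds. With $256^d\,\mathrm{poly}(n/\varepsilon)$ evaluations and time, it ensures with probability at least $1-\varepsilon/(30k)$ that all estimates satisfy*

$$|\tilde\Lambda-\Lambda|\le\varepsilon F/k. \tag{4}$$

**Proof** There are $O(\varepsilon^{-1}\log(k/\varepsilon))$ thresholds. Each iteration takes one round and either fills $S$ or shrinks $X$ by a factor $1-\varepsilon$. This bounds the number of rounds, and it bounds the number of estimates by $\mathrm{poly}(n/\varepsilon)$.

Oracle errors change an estimate by at most $2\cdot16^d2^{-b}F\le\varepsilon F/(2k)$. The true samples lie in $[0,F]$. By Hoeffding's inequality and a union bound, $O(256^d(k/\varepsilon)^2\log(n/\varepsilon))$ samples per average make every sampling error at most $16^{-d}\varepsilon F/(2k)$ with the stated probability. □

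### 3.1. Approximation Factor for Cardinality Constraints

**Theorem 3.3.** *Let $f$ have order $m$, and let $d$ be a multiple of 4 with $4\le d\le\min(m-2,\mu-1)$. With the resources of Proposition 3.2, Algorithm 1 returns at most $k$ items with*

$$\mathbb E[f(S)]\ge(1-5\varepsilon)\,\frac{1-1/e}{1+256k/(d\mu)}\,f(\mathrm{OPT}).$$

For coverage functions, take $d=\Theta(\min(\log n,\sqrt k))$. For fixed $\varepsilon$, this gives the factor $1-1/e-O(\varepsilon)$ in polynomial time at capacity $O(k/\log n+\sqrt k)$.

A single score can exceed the marginal gain by much more than $F/k$, so the usual analysis of approximate greedy does not apply. We use two other facts. Scores never underestimate, and their total excess along *any* list is small.

**Lemma 3.4.** *For every list $S=(x_1,\dots,x_t)$ with $t\le k$ and prefixes $S_j$, and every item $x$,*

$$\Lambda(x\mid S)\ge f(x\mid S),\qquad\sum_{j=1}^t\Lambda(x_j\mid S_{j-1})\le(1+\delta)f(S).$$

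**Proof of Lemma 3.4** Let $B_1,\dots,B_j$ be copies of $S[R_1]$, independent of each other and of $R_i$. Expanding the differences gives

$$\nabla^jH_i(x\mid S)=\mathbb E\big[(-1)^j\Delta_{B_1}\cdots\Delta_{B_j}\Delta_xf(S[R_i])\big].$$

By (1), this is non-negative for $j\le d+1$. Hence Lemma 3.1 applies, and the first claim follows.

For the second claim, fix $i\ge1$. Put $Y_j=f(x_j\mid S_{j-1}[R_i])$ and $z=\Pr[j\in R_i]\ge1-e^{-ih/k}$. Conditioning on $j\notin R_i$ amounts to redrawing the draws that equal $j$, which can only enlarge $S_{j-1}[R_i]$. By submodularity, $\mathbb E[Y_j\mid j\notin R_i]\le\mathbb E[Y_j]$, and so $\mathbb E[Y_j\mid j\in R_i]\ge\mathbb E[Y_j]$. Therefore

$$f(S)\ge\mathbb E f(S[R_i])=\sum_j\mathbb E\big[\mathbb 1[j\in R_i]\,Y_j\big]\ge z\sum_jH_i(x_j\mid S_{j-1}).$$

The limits $H_\infty(x_j\mid S_{j-1})$ sum to $f(S)$, so

$$\sum_j(H_i-H_\infty)(x_j\mid S_{j-1})\le\Big(\frac1z-1\Big)f(S)\le\frac k{ih}f(S).$$

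Summing (3) over $j$ now bounds the total excess by $\frac{8k}{Ih}f(S)\le\delta f(S)$. □

**Proof of Theorem 3.3** Consider first an idealized run in which every estimate is clipped so that (4) holds. While the threshold is $\tau$, we have

$$\frac{F-f(S)}k\le\max_xf(x\mid S)\le\frac\tau{1-\varepsilon}+\frac{\varepsilon F}k. \tag{5}$$

The left inequality follows from submodularity. At the first threshold, the right inequality follows from the choice of $v$. At later thresholds, every item has been removed from $X$ under the preceding threshold, at some prefix of $S$, and its score at that prefix bounds its current marginal gain.

Let $\Lambda_j$ be the score of the $j$-th appended item with respect to its predecessors, and let $G_j=\Lambda_1+\dots+\Lambda_j$. By Lemma 3.4, $G_j\ge f(S_j)$.

Reveal the draws of line 6 one at a time. Whether a draw is appended is decided before it is revealed. If it is appended, its estimate is at least $\tau$ with probability at least $1-\varepsilon$. Scores are non-negative, so (5) gives

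$$\mathbb E[\Lambda_j\mid\text{past}]\ge(1-\varepsilon)\tau-\frac{\varepsilon F}k\ge\frac{(1-4\varepsilon)F-G_{j-1}}k. \tag{6}$$

If the thresholds run out before $S$ is full, then (5) holds with some $\tau<\varepsilon v/k$. Since $v\le2F$, this gives $f(S)\ge(1-4\varepsilon)F$. In that case set the remaining $\Lambda_j$ to zero. The outer inequality in (6) still holds.

Solving the recurrence yields $\mathbb E[G_k]\ge(1-1/e)(1-4\varepsilon)F$, and Lemma 3.4 gives $f(S)\ge G_k/(1+\delta)$. The actual run differs from the idealized one with probability at most $\varepsilon/(30k)$. Since $1+\delta\le14k$, this costs at most $\varepsilon(1-1/e)F/(1+\delta)$. □

### 3.2. Approximation Factor for Hereditary Constraints

Let $\mathcal I$ be a hereditary constraint whose largest feasible set has size $k$. We assume that feasibility can be decided from identifiers, that all singletons are feasible, and that the oracle is exact. The constraint is a *$p$-system* if, within any subset of $V$, the sizes of the maximal feasible sets differ by a factor of at most $p$. Centralized greedy then achieves $1/(p+1)$ (Fisher et al., 1978). For matroids, continuous greedy achieves $1-1/e$ (Calinescu et al., 2011). Lemma 3.4 lets us adapt both analyses.

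**Theorem 3.5.** *Let $f$, $d$ and $\delta$ be as above. With capacity $\mu$ and $256^d\,\mathrm{poly}(n/\varepsilon)$ evaluations, one can achieve in expectation the factor $\frac{1-3\varepsilon}{1+p(1+\delta)}$ on a $p$-system and the factor $\frac{1-1/e-O(\varepsilon)}{1+\delta\lceil1/\varepsilon\rceil}$ on a matroid.*

**Proof of Theorem 3.5** On a $p$-system, repeatedly append the feasible new item with the largest estimated score. Assume that (4) always holds, which we can ensure with probability $1-\varepsilon$. Let $\gamma_j$ be the largest true gain of an item available at step $j$. The numbers $\gamma'_j=(\gamma_j-2\varepsilon F/k)_+$ are non-increasing, and $\gamma'_j\le\Lambda_j$.

For $o\in\mathrm{OPT}$, let $j(o)$ be the last step at which $o$ is available. The set $S_j$ is maximal feasible in $S_j\cup\{o:j(o)\le j\}$, so at most $pj$ items $o$ have $j(o)\le j$. Summation by parts gives

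$$F\le f(S)+\sum_o\gamma_{j(o)}\le f(S)+p\sum_j\gamma'_j+2\varepsilon F\le\big(1+p(1+\delta)\big)f(S)+2\varepsilon F.$$

On a matroid, take $\theta=\lceil1/\varepsilon\rceil$ copies of $V$. For a set $Y$ of copies, let $\hat f(Y)$ be the expected value of $f$ when each member of $Y$ is kept independently with probability $1/\theta$. This function has order $m$ and can be sampled within the same capacity. Define its scores with $\theta k$ in place of $k$, and estimate them to within $\varepsilon F/(\theta k)$.

In phase $t=1,\dots,\theta$, greedily append a base from copy $t$. Let $Y_t$ be the resulting list and $G_t\ge\hat f(Y_t)$ its total score. We may take OPT to be a base. Bijective base exchange (Brualdi, 1969) assigns to each step of a phase a distinct item of OPT that is available at that step. Hence

$$G_t-G_{t-1}\ge\frac{F-\hat f(Y_t)-2\varepsilon F}\theta\ge\frac{(1-2\varepsilon)F-G_t}\theta.$$

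Thus $G_\theta\ge(1-1/e-O(\varepsilon))F$, and Lemma 3.4 gives $\hat f(Y_\theta)\ge G_\theta/(1+\theta\delta)$. The multilinear extension of $f$ at the average of the $\theta$ bases is at least $\hat f(Y_\theta)$. Swap rounding turns this average into a base of at least the same expected value, without evaluating $f$ (Chekuri et al., 2010). □

## 4. Limits of Horizontal Scaling

In this section, algorithms may use randomness, unlimited computation and any number of rounds.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $2\le\mu\le k$, $n\ge k^2$, $Q\ge2$ and $b\ge1$. Suppose an algorithm of capacity $\mu$ makes at most $Q$ evaluations with $b$ bits of precision, and achieves an expected factor $\alpha$ for all functions of order $m$ under the cardinality constraint $k$. Then*

$$\alpha\le C\,\frac\mu k\,\min\{b,\ m\log k,\ \mu\log k,\ \log Q\log k\}\qquad\text{and}\qquad\alpha\le C\sqrt{\frac{\mu\min(m,\mu)}k}.$$

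*Each of $m$, $Q$ and $b$ may be infinite.*

**Corollary 4.2.** *Suppose also that $Q\ge n^{C'}$ and $b\ge C'\log k$ for a large constant $C'$. Then the best achievable factor is $\Omega(\rho)$ and $O(\rho\log k)$, where*

$$\rho=\min\Big\{1,\ \frac\mu k\min(m,\mu,\log Q,b)\Big\}.$$

To attain $\Omega(\rho)$, apply Theorem 3.3 with $\varepsilon=1/10$ and with $d$ the largest multiple of 4 not exceeding $\min(m,\mu,\log_2Q,b)/16$. If this gives $d=0$, run $\mu$ steps of ordinary greedy.

We now prove Theorem 4.1. By ignoring surplus items, we may assume $n=k^2$. Split $V$ into groups $V_1,\dots,V_k$ of size $k$, and write $a_i=|S\cap V_i|$.

### 4.1. Hard Instances

Fix an integer $L\ge2$. We use the nodes $\{2\}\cup\{1^2,2^2,\dots,L^2\}$, as in the dual polynomial of Špalek (2008). Let $\psi_s=\prod_{s'\ne s}s'/(s'-s)$ be their Lagrange weights at zero, so that $\sum_s\psi_sP(s)=P(0)$ whenever $\deg P\le L$. Direct computation gives

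$$|\psi_{j^2}|=\frac2{|j^2-2|}\cdot\frac{2(L!)^2}{(L-j)!(L+j)!}\le\frac4{|j^2-2|},\qquad|\psi_2|\le\prod_{j\ge2}\Big(1-\frac2{j^2}\Big)^{-1}.$$

Hence $\Psi=\sum_s|\psi_s|$ lies between 1 and an absolute constant. Put $q(u)=\sum_s\psi_se^{-su}$. The remainder formula for interpolating $s\mapsto e^{-su}$ gives

$$|q(u)-1|\le\frac{u^{L+1}\cdot2(L!)^2}{(L+1)!}\le2^{-L}\qquad\text{for }0\le u\le\frac1{2L}. \tag{7}$$

**Lemma 4.3.** *Let $A=2L\mu$ and $\lambda=1/(4\Psi A)$. There are coverage functions $f_0,f_1,\dots,f_k$ such that, for every $i\ge1$,*

$$\lambda a_i\le f_i(S)\le\Psi+\lambda a_i\quad\text{for all }S, \tag{8}$$

$$|f_i(S)-f_0(S)|\le3\cdot2^{-L}\lambda a_i\le2^{-L}\quad\text{for }|S|\le\mu. \tag{9}$$

**Proof of Lemma 4.3** Call $M$ a *miss function* if $M(S)=\Pr[S\cap T=\emptyset]$ for some random set $T$. Then $1-M$ is a coverage function bounded by 1. Miss functions are closed under products and countable convex combinations, and $y_i=e^{-a_i/A}$ is a miss function.

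Define the polynomial

$$\eta(y)=\frac1{4\Psi}\sum_s\frac{\psi_s}s(1-y^s).$$

Let $\bar\eta$ be obtained by replacing its coefficients with their absolute values, so that $\bar\eta(1)\le1/2$. Put

$$\varphi(y)=\frac{1-\bar\eta(1)}{1-\bar\eta(y)}.$$

The power series of $\varphi$ has non-negative coefficients. So do the two series

$$\varphi\cdot(1\pm\eta)=1-\bar\eta(1)+\varphi\cdot(\bar\eta\pm\eta).$$

All three equal 1 at $y=1$, so substituting $y_i$ into them gives miss functions. Consequently, with $\Pi=\prod_{j=1}^k\varphi(y_j)$, the functions $\Pi^s$ and $\Pi^s(1\pm\eta(y_i))$ are miss functions for every integer $s\ge1$. Define

$$f_0=\sum_s|\psi_s|(1-\Pi^s),\qquad f_i=\lambda a_i+\sum_s|\psi_s|\Big(1-\Pi^s\big(1+\operatorname{sgn}(\psi_s)\,\eta(y_i)\big)\Big).$$

These are coverage functions, and (8) holds. Their difference is

$$f_i-f_0=\lambda a_i-\eta(y_i)\,q(-\ln\Pi).$$

For $u\ge0$ we have $\bar\eta(1)-\bar\eta(e^{-u})\le u/4$, and so $1/\varphi(e^{-u})\le1+u/2\le e^u$. Thus $0\le-\ln\Pi\le|S|/A$. Also, $\eta(y_i)=\frac1{4\Psi}\int_0^{a_i/A}q(u)\,du$.

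If $|S|\le\mu$, then (7) shows that both $q(-\ln\Pi)$ and $\eta(y_i)$ are within a factor $1\pm2^{-L}$ of $1$ and $\lambda a_i$, respectively. Together with $3\lambda\mu\le1$, this proves (9). □

### 4.2. Impact of Precision and Order

Choose $i$ uniformly. If the oracle answers do not depend on $i$, the output $Z$ satisfies $\mathbb E|Z\cap V_i|\le1$. By (8), its expected value is $O(1)$, while the optimum is at least $\lambda k$. Hence $\alpha=O(L\mu/k)$. The same conclusion holds if the objective differs from $f_i$ by an additive $O(1)$.

**Precision.** Take $L=b+2$. By (8) and (9), $f_0$ is a valid oracle with $b$ bits of precision for every $f_i$. Thus $\alpha=O(b\mu/k)$.

**Order.** Take $L=\lceil m\log_2(2n)\rceil$. Let $g$ be the coverage function that gives weight $n^{-m}$ to each non-empty set of size at most $m$, so $g\le1$. Let $f'_i$ equal $f_0+g$ on sets of size at most $\mu$, and $f_i+g$ on larger sets.

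By (2), each inequality (1) holds for $f_i+g$ with slack at least $n^{-m}$. Passing to $f'_i$ changes its left side by at most $2^m2^{-L}\le n^{-m}$. Therefore $f'_i$ has order $m$, and its exact values on small sets do not depend on $i$. Thus $\alpha=O(m\mu\log k/k)$.

### 4.3. Impact of the Number of Evaluations

The last modification need not produce a coverage function, and exact values of $f_i$ itself may reveal $i$. We therefore add a random coverage function that masks the difference (9) on *any* $Q$ sets.

The tool is the following interpolation lemma, proved in Appendix B. Statements of this kind appear in population recovery (Wigderson & Yehudayoff, 2012; Lovett & Zhang, 2015).

**Lemma 4.4.** *Let $\mathcal F$ be a family of subsets of a set of at most $n$ items, where $n\ge1$. Suppose that $|\mathcal F|<2^{d+1}$, or that all members of $\mathcal F$ have size at most $d$. Then every $z:\mathcal F\to[-1,1]$ can be written as*

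$$z(S)=\sum_{|T|\le d}\omega_T\,\mathbb 1[S\cap T=\emptyset]\qquad\text{with}\qquad\sum_T|\omega_T|\le(5n)^d.$$

Let $d=\min(\mu,\lceil\log_2Q\rceil)$ and $L=\lceil10d\log_2k\rceil$. Let $D\le n^d$ be the number of non-empty sets of size at most $d$. For $\xi\in\mathbb R^D$, put

$$g_\xi(S)=\sum_{1\le|T|\le d}\xi_T\,\mathbb 1[S\cap T\ne\emptyset].$$

Draw the $\xi_T$ independently from the Laplace distribution with mean $1/D$ and scale $\sigma=1/(2D^2)$. As in the Laplace mechanism (Dwork et al., 2006), shifting $\xi$ by a vector $\zeta$ changes the probability of any event by a factor of at most $e^{\|\zeta\|_1/\sigma}$.

Fix the random bits of the algorithm. We may assume that it obeys the limits $\mu$, $Q$ and $k$ whatever answers it receives, and never repeats a query. Write $\Pr_i$ for probabilities when it is run on $f_i+g_\xi$, where $0\le i\le k$.

Fix $i\ge1$, a possible query sequence $\mathbf S$ and a possible output $Z$. The event that the algorithm asks exactly $\mathbf S$ and outputs $Z$ is determined by the values of the objective on $\mathbf S$, even though the algorithm is adaptive.

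Apply Lemma 4.4 to $2^L(f_i-f_0)$ on the sets of $\mathbf S$ together with $\emptyset$. This function vanishes at $\emptyset$, so its coefficients sum to zero. Hence $\zeta_T=-2^{-L}\omega_T$ satisfies $g_\zeta=f_i-f_0$ on $\mathbf S$. Moreover,

$$\|\zeta\|_1/\sigma\le2n^{2d}(5n)^d2^{-L}\le(10k^6)^dk^{-10d}\le1.$$

Since $f_i+g_\xi$ and $f_0+g_{\xi+\zeta}$ agree on $\mathbf S$, we obtain

$$\Pr\nolimits_i[\mathbf S,Z]\le e\cdot\Pr\nolimits_0[\mathbf S,Z].$$

Multiply by $|Z\cap V_i|$, sum over all $\mathbf S$ and $Z$, and average over $i$. This gives

$$\frac1k\sum_{i=1}^k\mathbb E_i|Z\cap V_i|\le\frac ek\,\mathbb E_0|Z|\le e.$$

The bound persists after averaging over the random bits.

With probability at least $1-De^{-2D}\ge1/2$, all $\xi_T$ lie in $[0,2/D]$. Then $f_i+g_\xi$ is a coverage function, its optimum is at least $\lambda k$, and $g_\xi\le2$. Applying the algorithm's guarantee on this event, and then (8), gives

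$$\tfrac12\alpha\lambda k\le\Psi+2+e\lambda.$$

Therefore $\alpha=O(d\mu\log k/k)$. This completes the proof of the first bound in Theorem 4.1.

### 4.4. Sharp Thresholds for Constant Factors

The second bound uses a good and a bad function that agree on small sets, a device also used by Balkanski et al. (2017). Let $L=\min(m,\mu)$ and now put $A=L\mu$. We may assume $A<k$. For each node $s$, define

$$\kappa_s(a)=\begin{cases}1-(1-s/A)^a,&\text{if }\mu\le m,\\[2pt]1-\big(1-\frac{sa}{mA}\big)_+^m,&\text{if }m<\mu.\end{cases}$$

The set function $\kappa_s(a_i)$ has order $m$. In the first case it is a coverage function, and in the second the first $m$ derivatives of $\kappa_s$ alternate in sign.

For an integer $0\le a\le\mu$, the ratio $\kappa_s(a)/s$ agrees on the nodes with a polynomial in $s$ of degree less than $L$, whose value at zero is $a/A$. Hence the functions

$$u(a)=\sum_{\psi_s>0}\frac{\psi_s}s\kappa_s(a)\qquad\text{and}\qquad u^*(a)=\frac aA+\sum_{\psi_s<0}\frac{|\psi_s|}s\kappa_s(a)$$

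agree for $a\le\mu$.

Use only $t=\lceil\sqrt{k/A}\rceil$ groups, choose $i\le t$ uniformly, and let $f(S)=u^*(a_i)+\sum_{j\le t,\,j\ne i}u(a_j)$. No evaluation depends on $i$. The expected value of the output is thus at most $t\Psi+k/(tA)$, while the optimum is at least $k/A$. Hence $\alpha=O(\sqrt{A/k})$, which completes the proof of Theorem 4.1. □

## 5. Conclusion

For objectives with higher-order diminishing returns, the solution does not have to fit on a machine. Capacity can be reduced by a factor of order $d$, with almost no loss in quality, at the price of $2^{O(d)}\mathrm{poly}(n)$ evaluations. This price is optimal up to a factor $\log k$ in the exponent, and no number of machines reduces the capacity below $\Omega(k/m+\sqrt k)$.

The lower bounds concern black-box objectives. They do not apply when machines can split the internal computation of $f$. We leave open the remaining factor $\log k$ for exact oracles.

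## A. Detailed Analysis of Lemma 3.1

We first reduce to a family of basic sequences, using a discrete form of the representation of Williamson (1956). For an integer $N\ge d$, let

$$K_N(i)=\binom{N-i}d\Big/\binom Nd\quad\text{for }0\le i\le N,\qquad K_N(i)=0\quad\text{for }i>N.$$

For $i\le N$, this is the probability that a random $d$-subset of an $N$-set avoids $i$ given elements. Hence $K_N(i)\ge(1-id/N)_+$ for all $i$.

The differences of $H$ of orders $1,\dots,d+1$ are non-negative and tend to zero. Telescoping $d+1$ times gives

$$H_i-H_\infty=\sum_{l\ge i}\binom{l-i+d}d\nabla^{d+1}H_l=\sum_{N\ge d}\beta_NK_N(i),$$

where $\beta_N=\binom Nd\nabla^{d+1}H_{N-d}\ge0$. It therefore suffices to find coefficients with $\sum_ic_i=1$ and $\sum_i|c_i|\le16^d$ such that

$$0\le\sum_{i=0}^dc_iK_N(i)\le\frac8{I^2}\sum_{i=1}^IiK_N(i)\qquad\text{for all }N\ge d. \tag{10}$$

**The coefficients.** Let $\ell=d/4$, so that $I=\ell^2$, and let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. The polynomial

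$$J(u)=\frac{1-T_\ell(1-2u)}{2\ell^2u}$$

has degree $\ell-1$ and satisfies $J(\sin^2\phi)=\sin^2(\ell\phi)/(\ell\sin\phi)^2$. Thus $J(0)=1$, and $0\le J(u)\le\min\{1,1/(Iu)\}$ on $(0,1]$. Put

$$P(N)=\frac{N^d}{d!}\Big(1-\frac dN\Big)^{d/2+1}J\Big(\frac dN\Big)^2.$$

Since $d/2+1+2(\ell-1)\le d$, this is a polynomial in $N$ of degree $d$ with leading coefficient $1/d!$.

The polynomials $\binom{N-i}d$ for $0\le i\le d$ form a basis of the polynomials of degree at most $d$, because their values at $N=d,\dots,2d$ form a triangular matrix with unit diagonal. Define the $c_i$ by $P(N)=\sum_ic_i\binom{N-i}d$. Comparing leading coefficients gives $\sum_ic_i=1$.

**Inequality (10).** Pairing the factors $j$ and $d-1-j$ shows that $\prod_{j=0}^{d-1}(1-j/N)\ge(1-d/N)^{d/2}$. With $t=N/d\ge1$, it follows that

$$0\le\sum_ic_iK_N(i)=\frac{P(N)}{\binom Nd}\le\Big(1-\frac1t\Big)\frac{\min(t,I)^2}{I^2}. \tag{11}$$

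Since $K_N(i)\ge(1-i/t)_+$, it remains to show that

$$\sum_{i=1}^Ii\Big(1-\frac it\Big)_+\ge\frac18\Big(1-\frac1t\Big)\min(t,I)^2.$$

This is immediate for $I=1$, so let $I\ge2$. On $[1,I]$, the function $\sum_ii(t-i)_+$ is the piecewise linear interpolation at the integers of the convex function $(t^3-t)/6$. The left side is therefore at least $(t^2-1)/6\ge t^2(1-1/t)/6$. For $t>I$, it is at least its value at $I$, which is $(I^2-1)/6\ge I^2/8$. This proves (10).

**Size of the coefficients.** As formal power series,

$$\sum_ic_iy^i=(1-y)^{d+1}\sum_{j\ge0}P(d+j)\,y^j.$$

By (11), $0\le P(d+j)\le\binom{2d}d\le4^d$ for $j\le d$. Hence $|c_i|\le2\cdot8^d$, and $\sum_i|c_i|\le2(d+1)8^d\le16^d$ for $d\ge4$. □

## B. Detailed Analysis of Lemma 4.4

We use induction on $d$. For $d=0$, the family has at most one member, and a constant suffices.

Let $d\ge1$. If $|\mathcal F|<2^{d+1}$, let $U$ be the set of items that lie in more than half of the members of $\mathcal F$. Otherwise, all members have size at most $d$, and we let $U=\emptyset$. Put $z_0=z(U)$ if $U\in\mathcal F$, and $z_0=0$ if not.

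For each item $x$, let $\mathcal F_x=\{S\in\mathcal F:x\in S\triangle U\}$. Its members agree on $x$, so they remain distinct when $x$ is deleted from the ground set. The resulting family satisfies the hypothesis with $d-1$. In the first case it has at most $|\mathcal F|/2$ members, and in the second each member has lost an item.

Fix an order on the items. For $S\in\mathcal F_x$, set $z_x(S)=z(S)-z_0$ if $x$ is the first item of $S\triangle U$, and $z_x(S)=0$ otherwise. Since $|z_x|\le2$, induction gives an expansion $\hat z_x$ that agrees with $z_x$ on $\mathcal F_x$. It uses sets of size at most $d-1$, and its absolute coefficients sum to at most $2(5n)^{d-1}$. For every $S\in\mathcal F$,

$$z(S)=z_0+\sum_x\mathbb 1[x\in S\triangle U]\,\hat z_x(S).$$

Each indicator equals $\mathbb 1[S\cap\{x\}=\emptyset]$ or $1-\mathbb 1[S\cap\{x\}=\emptyset]$. Multiplying out gives an expansion over sets of size at most $d$, whose absolute coefficients sum to at most $1+4n(5n)^{d-1}\le(5n)^d$. □
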